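# A Short Proof That the Optimal Value Function Need Not Be Differentiable When the Optimal Solution Is Unique

Claude

*Autonomous unpublished manuscript*

**Abstract**

Oyama and Takenawa (2018) showed that an optimal value function can have a kink even though the objective is continuous and differentiable in the parameter and the maximizer is unique and continuous. We prove their theorem with a single formula, a difference of two Euclidean norms, and one use of the triangle inequality. No derivative or limit has to be computed. The same formula gives examples with a totally differentiable objective, with a parameterized constraint, and in consumer theory. *Journal of Economic Literature* Classification Number: C61.

Keywords: value function; envelope theorem; unique maximizer; triangle inequality.

## 1 Introduction

Comparative statics often requires the derivative of an optimal value with respect to a parameter. The familiar obstacle is a tie between optimal choices, at which the value may have a kink. Oyama and Takenawa (2018) proved that a kink can also occur without any tie. The purpose of this note is to give a simpler proof of that fact.

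Given a nonempty topological space $X$ of choices, a nonempty open set $A\subset\mathbb R$ of parameters, and an objective $f\colon X\times A\to\mathbb R$, write

$$v(\alpha)=\sup_{x\in X}f(x,\alpha),\qquad X^*(\alpha)=\{x\in X\mid f(x,\alpha)=v(\alpha)\}.$$

It suffices to find a continuous $f$ on $\mathbb R\times\mathbb R$, differentiable in $\alpha$, with $X^*(\alpha)=\{\alpha\}$ and $v(\alpha)=|\alpha|$.

1. The obvious candidate, $|\alpha|-|x-\alpha|$, has the right maximizer and the right value. For $x\ne0$, however, it has kinks at $\alpha=0$ and at $\alpha=x$.

2. Oyama and Takenawa (2018, Example 2.1) use a piecewise function, equal to $x^2(x-2\alpha)^2/|\alpha|^3$ when $x$ lies strictly between $0$ and $2\alpha$, and to $-x^2(x-2\alpha)^2$ elsewhere. To verify it, one checks that the pieces join continuously, controls the quotient near the origin, matches the one-sided derivatives along $x=2\alpha$, and maximizes over each piece.

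3. We repair the obvious candidate instead. Write it as $\sqrt{\alpha^2}-\sqrt{(x-\alpha)^2}$, and add to each radicand a quarter of the other. For $x\neq0$ the radicands become positive, and for $x=0$ they remain equal. All kinks in $\alpha$ disappear, and there are no pieces to join and no denominator to control.

The target pair $X^*(\alpha)=\{\alpha\}$, $v(\alpha)=|\alpha|$ is taken from Oyama and Takenawa, as is the device of making $f(0,\cdot)$ vanish identically. Their example is the simplest earlier proof that we know of. The contribution here is the difference of norms and its verification by the triangle inequality.

Classical sufficient conditions for differentiability are due to Danskin (1966) and Milgrom and Segal (2002). More recently, Pauwels (2021) and Bolte, Pauwels, and Traoré (2026) have given results and counterexamples on a different question, namely whether envelope-type formulas define generalized gradients of $v$.

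Section 2 contains the whole proof, and the later sections are complements. Section 3 identifies the classical hypotheses that fail. Sections 4 and 5 carry the example over to constrained optimization and to consumer theory.

## 2 Non-Differentiability of the Value Function

The following is the main result of Oyama and Takenawa (2018, Proposition 2.2), stated with the same spaces as in their example.

**Proposition 2.1** (Oyama and Takenawa)**.** *For $X=A=\mathbb R$, some continuous $f\colon X\times A\to\mathbb R$ has all of the following properties:*

(a) *the maximizer is unique for every $\alpha$ and depends continuously on $\alpha$;*

(b) *$f(x,\cdot)$ is differentiable on $A$ for every $x$;*

(c) *$v$ is not differentiable at $0$.*

*Proof.* Take the continuous function

$$f(x,\alpha)=\sqrt{4\alpha^2+(x-\alpha)^2}-\sqrt{\alpha^2+4(x-\alpha)^2}. \tag{1}$$

If $x\ne0$, both radicands are positive for every $\alpha$. If $x=0$, they are equal, so $f(0,\cdot)\equiv0$. This gives (b).

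Clearly $f(\alpha,\alpha)=|\alpha|$. If $d=x-\alpha\ne0$, then by the triangle inequality for the Euclidean norm on $\mathbb R^2$,

$$\|(2\alpha,d)\|\le|\alpha|+\|(\alpha,d)\|<|\alpha|+\|(\alpha,2d)\|,$$

that is, $f(x,\alpha)<|\alpha|$. Hence $X^*(\alpha)=\{\alpha\}$ and $v(\alpha)=|\alpha|$, which gives (a) and (c). ∎

From now on, $f$ denotes the function (1). The proof shows that every $f(x,\cdot)$ is in fact real analytic. Moreover, $f$ is $C^\infty$ away from the origin, and it is globally Lipschitz, being a difference of norms of linear maps. These stronger assumptions therefore do not restore the differentiability of $v$.

*Remark 2.1.* Oyama and Takenawa (2018, Remark 5.3) report a totally differentiable version of their example, given in a supplementary appendix that we have not examined. Such a version also follows from (1): put $F(x,\alpha)=f(x^3,\alpha)$. Its unique maximizer is $\alpha^{1/3}$, its value is $|\alpha|$, and it is $C^\infty$ away from the origin. The triangle inequality gives

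$$|F(x,\alpha)|=|f(x^3,\alpha)-f(0,\alpha)|\le3|x|^3,$$

so $F$ is totally differentiable at the origin too, with derivative zero.

*Remark 2.2.* In the original example, the partial derivative in $\alpha$ is continuous in each variable separately. This property is not part of the theorem, and $f$ lacks it, but a change of exponents supplies it. Let

$$h(x,\alpha)=(64s+t)^{1/6}-(s+64t)^{1/6},\qquad s=\alpha^6,\quad t=(x^3-\alpha^3)^2.$$

This function is continuous, and $C^\infty$ away from the origin. For $x\neq\alpha$, the strict monotonicity and concavity of the sixth root give

$$h(x,\alpha)<(64s+t)^{1/6}-(s+t)^{1/6}\le(64s)^{1/6}-s^{1/6}=|\alpha|=h(\alpha,\alpha),$$

so the maximizer and the value are as before. Also $h(0,\cdot)\equiv0$, and for $x\ne0$, $h(x,\cdot)$ is a smooth function of $\alpha^3$. Thus $h_\alpha$ exists everywhere, vanishes on both axes, and is continuous away from the origin. It is therefore separately continuous.

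## 3 Relation to the Classical Envelope Theorems

Danskin (1966) assumes that the partial derivative in $\alpha$ is jointly continuous. For (1), we have

$$f_\alpha(0,0)=0,\qquad f_\alpha(x,0)=1\quad\text{for all }x>0,$$

so this assumption fails at the origin.

Milgrom and Segal (2002, Theorem 3) assume equidifferentiability, meaning that the difference quotients in $\alpha$ converge uniformly in $x$. For every $\delta>0$, the choice $x=\alpha=\delta$ gives

$$\frac{f(\delta,\delta)-f(\delta,0)}{\delta}-f_\alpha(\delta,0)=\frac{\delta-(-\delta)}{\delta}-1=1.$$

Hence equidifferentiability fails at $\alpha=0$, even if $x$ is restricted to an arbitrarily small neighborhood of $0$.

## 4 Parameterized Constraints

Now let $v(\alpha)$ be the supremum of an objective $\varphi(x,\alpha)$ over those $x\in X$ that satisfy a constraint $g(x,\alpha)\ge0$. A number $y\ge0$ is a *Kuhn-Tucker multiplier* at $\alpha$ if

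$$\sup_{x\in X}\,[\varphi(x,\alpha)+y\,g(x,\alpha)]=v(\alpha).$$

We recover Proposition 4.2 of Oyama and Takenawa (2018). That proposition leaves the choice space free; their examples use one choice variable, and ours uses two.

**Proposition 4.1.** *For $X=\mathbb R^2$ and $A=\mathbb R$, there are continuous functions $\varphi,g\colon X\times A\to\mathbb R$, both differentiable in $\alpha$, such that*

(a) *the optimal solution is unique for every $\alpha$ and depends continuously on $\alpha$;*

(b) *for every $\alpha$, the unique Kuhn-Tucker multiplier is $1$;*

(c) *$v$ is not differentiable at $0$.*

*Proof.* Let $\varphi(x,\alpha)=x_2$ and $g(x,\alpha)=f(x_1,\alpha)-x_2$. By Section 2, the unique solution is $(\alpha,|\alpha|)$, and $v(\alpha)=|\alpha|$. The supremum over $x$ of

$$\varphi(x,\alpha)+y\,g(x,\alpha)=yf(x_1,\alpha)+(1-y)x_2$$

is $|\alpha|$ if $y=1$ and is infinite otherwise. ∎

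## 5 Application to Consumer Theory

For a utility function $u\colon\mathbb R^2_+\to\mathbb R$, the indirect utility and expenditure functions are

$$v(p,w)=\sup\{u(x)\mid p\cdot x\le w\},\qquad e(p,\bar u)=\inf\{p\cdot x\mid u(x)\ge\bar u\},$$

where $x$ ranges over $\mathbb R^2_+$, $w>0$, and $\inf u<\bar u<\sup u$. The solutions of these problems are the Walrasian and Hicksian demands.

We recover Proposition 5.7 of Oyama and Takenawa (2018), using their idea of placing the basic example along the budget lines. They establish the positivity of the marginal utilities in a supplementary appendix. With (1), it follows from the triangle inequality.

**Proposition 5.1.** *For $\bar p=(\frac12,\frac12)$, there is a continuous $u\colon\mathbb R^2_+\to\mathbb R$ such that*

(a) *the Walrasian and Hicksian demands at $\bar p$ are single-valued and continuous in $w$ and $\bar u$, respectively;*

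(b) *both partial derivatives of $u$ exist and are positive everywhere;*

(c) *each of $v(\bar p,\cdot)$ and $e(\bar p,\cdot)$ has a point of non-differentiability.*

*Proof.* Put $\alpha=\frac12(x_1+x_2)-1$ and $d=\frac12(x_1-x_2)$, and define

$$u(x_1,x_2)=3(x_1+x_2)+f(x_1-1,\alpha)=3(x_1+x_2)+\|(2\alpha,d)\|-\|(\alpha,2d)\|.$$

This function is continuous, and smooth away from $(1,1)$. On the lines $x_1=1$ and $x_2=1$ we have $|\alpha|=|d|$, so the norms cancel and both partial derivatives exist at $(1,1)$ as well. A change of $t$ in either $x_i$ changes each norm by at most $\sqrt5\,|t|/2$. Hence $u_{x_i}\ge3-\sqrt5>0$, which proves (b).

By Section 2, a bundle that costs exactly $w\geq0$ has utility at most

$$\psi(w)=6w+|w-1|,$$

with equality precisely at $(w,w)$. The function $\psi$ is a strictly increasing continuous bijection from $[0,\infty)$ onto $[1,\infty)$. It follows that $v(\bar p,w)=\psi(w)$, with unique solution $(w,w)$, and that

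$$e(\bar p,\bar u)=\psi^{-1}(\bar u)=\min\left\{\frac{\bar u-1}{5},\frac{\bar u+1}{7}\right\},$$

with unique solution $(\psi^{-1}(\bar u),\psi^{-1}(\bar u))$. This proves (a), and the kinks at $w=1$ and $\bar u=6$ prove (c). ∎
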